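\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\AND}{\mathrm{AND}}
\newcommand{\OR}{\mathrm{OR}}

\title{Log-Free Correlation Inequalities on the Hypercube\\ beyond Submodularity and Supermodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalai, Keller and Mossel asked when the logarithm in Talagrand's correlation inequality can be removed. Chang and Chen removed it for two submodular or two supermodular functions, which for nonconstant increasing Boolean functions means two ORs or two ANDs. We prove that any two increasing Boolean functions with a common relevant coordinate satisfy, under the uniform measure,
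\[
\E[fg]-\E[f]\E[g]\ge\frac{1}{4\,(\kappa(f,g)+\kappa(g,f)-1)}\sum_{i=1}^n\Inf_i[f]\Inf_i[g],
\]
where $\kappa(f,g)$ is the largest size of the intersection of a minterm of $f$ with a maxterm of $g$. Equality holds for AND against OR in every dimension. This answers the question for every class of Boolean pairs that is closed under restricting the two functions separately: a log-free bound holds if and only if the class omits all sufficiently large AND--OR pairs. We also prove a stronger form with an average overlap in place of the largest one, and a version for arbitrary increasing real-valued functions that implies the Chang--Chen inequalities. All three lower bounds extend to every product measure.

\vspace{10pt}
\noindent\textbf{Keywords:} Correlation inequalities, Influences, Minterms and maxterms, Submodular functions

\vspace{10pt}
\noindent\textbf{Mathematics Subject Classification:} 06E30; 60C05
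\end{abstract}

\section{Introduction}

Let $\mu$ be a product measure on $\{0,1\}^n$ under which $x_i=1$ with probability $p_i\in(0,1)$, and put $q_i:=1-p_i$. The main case is the uniform measure, but $\mu$ is arbitrary unless we say otherwise. Expectations and the covariance $\Cov(f,g):=\E[fg]-\E[f]\E[g]$ refer to $\mu$. For $x\in\{0,1\}^{[n]\setminus\{i\}}$, let $x^{(i\to b)}$ be the extension of $x$ with $i$-th coordinate $b$, and set $\partial_if(x):=f(x^{(i\to1)})-f(x^{(i\to0)})$.

\begin{defn}
We call $f:\{0,1\}^n\to\mathbb R$ \emph{increasing} if $\partial_if\ge0$ for all $i$. Its \emph{influences} are then $\Inf_i[f]:=\E[\partial_if]$, and $i$ is \emph{relevant} if $\Inf_i[f]>0$. We call $f$ \emph{submodular} if $\partial_{ij}f:=\partial_i\partial_jf\le0$ for all $i\ne j$, and \emph{supermodular} if $-f$ is submodular.
\end{defn}

For increasing $f,g$ write
\[
\I[f,g]:=\sum_{i=1}^n\Inf_i[f]\Inf_i[g],\qquad W[f,g]:=\sum_{i=1}^np_iq_i\,\Inf_i[f]\Inf_i[g].
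\]
Thus $W[f,g]$ is the Level-1 part of the covariance, and $W[f,g]=\frac14\I[f,g]$ for the uniform measure. Talagrand~\cite{Tal} bounded the covariance of increasing Boolean functions from below by $\I[f,g]$ up to a logarithmic factor. Our subject is the following question~\cite[Problem 6.1]{KKM}.

\begin{prob}[Kalai--Keller--Mossel]\label{prob}
Let $\mu$ be uniform. Which conditions on increasing $f,g:\{0,1\}^n\to\{0,1\}$ guarantee that
\begin{equation}\label{eq:dream}
\Cov(f,g)\ge c\cdot\I[f,g]
\end{equation}
with a constant $c>0$ independent of $n$, $f$ and $g$?
\end{prob}

Chang and Chen~\cite{CC} proved~\eqref{eq:dream} with $c=\frac14$ when $f,g$ are both submodular or both supermodular, and they extended this to real-valued functions. For Boolean functions the hypothesis is very restrictive. The only nonconstant increasing examples are
\[
\OR_S(x):=\max_{i\in S}x_i\qquad\text{and}\qquad\AND_S(x):=\min_{i\in S}x_i,
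\]
respectively (see Section~\ref{sec:terms}). We replace the hypothesis by a combinatorial parameter that is defined for every pair.

\begin{defn}[Minterms and maxterms]
Let $f:\{0,1\}^n\to\{0,1\}$ be increasing. A \emph{minterm} of $f$ is an inclusion-minimal set $P\subseteq[n]$ such that $x|_P\equiv1$ forces $f(x)=1$. A \emph{maxterm} is an inclusion-minimal set $C$ such that $x|_C\equiv0$ forces $f(x)=0$. For two such functions, let
\[
\kappa(f,g):=\max\{|P\cap C|:\ P\text{ a minterm of }f,\ C\text{ a maxterm of }g\},
\]
with $\max\emptyset:=0$.
\end{defn}

If $f$ and $g$ have no common relevant coordinate, then $\Cov(f,g)=W[f,g]=0$. Otherwise $\kappa(f,g)$ and $\kappa(g,f)$ are both at least $1$.

\begin{theorem}\label{thm:main}
Let $f,g:\{0,1\}^n\to\{0,1\}$ be increasing and have a common relevant coordinate. Then, for every product measure,
\begin{equation}\label{eq:main}
\Cov(f,g)\ge\frac{W[f,g]}{\kappa(f,g)+\kappa(g,f)-1}.
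\end{equation}
Equality holds for $(f,g)=(\AND_{[n]},\OR_{[n]})$, for every $n$ and every product measure.
\end{theorem}

Recall that an increasing Boolean function is a \emph{$k$-DNF} if its minterms have size at most $k$, and a \emph{$k$-CNF} if its maxterms have size at most $k$.

\begin{cor}\label{cor:width}
Let $k,\ell\ge1$ and let $f,g:\{0,1\}^n\to\{0,1\}$ be increasing. If $f$ is a $k$-DNF and $g$ is an $\ell$-DNF, or if $f$ is a $k$-CNF and $g$ is an $\ell$-CNF, then
\[
\Cov(f,g)\ge\frac{W[f,g]}{k+\ell-1}.
\]
\end{cor}

The Boolean theorem of Chang and Chen is the case $k=\ell=1$ with $\mu$ uniform.

Theorem~\ref{thm:main} has a converse for properties that pass to restrictions, as submodularity does. For $f$ on $\{0,1\}^V$, a nonempty $S\subseteq V$ and $z\in\{0,1\}^{V\setminus S}$, let $f^{S,z}$ be the function on $\{0,1\}^S$ obtained by fixing the other coordinates to $z$. Let $\mathcal C$ be a class of pairs of increasing Boolean functions, each pair defined on a common finite cube. We call $\mathcal C$ \emph{hereditary} if
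\[
(f,g)\in\mathcal C\ \Longrightarrow\ (f^{S,z},g^{S,z'})\in\mathcal C\quad\text{for all }S,z,z'.
\]
The next theorem solves Problem~\ref{prob} for all such classes and locates the best constant within a factor of $2$.

\begin{theorem}\label{thm:hereditary}
Let $\mu$ be uniform, and let $\mathcal C$ be a hereditary class containing a pair with $\I[f,g]>0$. Let $k$ and $\ell$ be the suprema of $\kappa(f,g)$ and of $\kappa(g,f)$ over $(f,g)\in\mathcal C$. Then the largest constant $c(\mathcal C)$ for which~\eqref{eq:dream} holds throughout $\mathcal C$ satisfies
\begin{equation}\label{eq:hereditary}
\frac1{4(k+\ell-1)}\le c(\mathcal C)\le\frac1{4\max\{k,\ell\}},
\end{equation}
where $1/\infty:=0$. In particular, $c(\mathcal C)>0$ if and only if, for some $K$, the class contains neither $(\AND_S,\OR_S)$ nor $(\OR_S,\AND_S)$ with $|S|>K$. Moreover, $c(\mathcal C)=\frac14$ if and only if one can take $K=1$.
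\end{theorem}

\begin{cor}\label{cor:dichotomy}
Let $\mu$ be uniform, and let $\mathcal F$ be a class of increasing Boolean functions closed under restrictions and renaming of coordinates. Then~\eqref{eq:dream} holds with some $c>0$ for all $f,g\in\mathcal F$ on a common cube if and only if, for some $k$, all members of $\mathcal F$ are $k$-DNFs or all members are $k$-CNFs.
\end{cor}

For an individual pair, $\kappa$ may be large because of a few unlikely inputs. Our second lower bound discounts them. Call a minterm $P$ \emph{active} at $x$ if $x|_P\equiv1$, and a maxterm $C$ \emph{active} at $x$ if $x|_C\equiv0$. With $\min\emptyset:=\infty$, define
\[
d_{f,g}(x,y):=\min\{|P\cap C|:\ P\text{ a minterm of $f$ active at }x,\ C\text{ a maxterm of $g$ active at }y\}.
\]
A \emph{pivotal triple} is a triple $(i,x,y)$ with $x,y\in\{0,1\}^{[n]\setminus\{i\}}$ and $\partial_if(x)=\partial_ig(y)=1$. Its \emph{overlap} is the positive integer
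\[
D(i,x,y):=d_{f,g}\big(x^{(i\to1)},y^{(i\to0)}\big)+d_{g,f}\big(y^{(i\to1)},x^{(i\to0)}\big)-1 .
\]
If $W[f,g]>0$, the weights $\pi(i,x,y):=p_iq_i\,\mu(x)\mu(y)/W[f,g]$ form a probability measure on pivotal triples. Here $\mu$ also denotes its marginals.

\begin{theorem}[Average overlap]\label{thm:average}
Let $f,g:\{0,1\}^n\to\{0,1\}$ be increasing and have a common relevant coordinate. Then, for every product measure,
\begin{equation}\label{eq:average}
\Cov(f,g)\ge W[f,g]\cdot\E_\pi\Big[\frac1D\Big]\ge\frac{W[f,g]}{\E_\pi[D]}.
\end{equation}
\end{theorem}

Since $D\le\kappa(f,g)+\kappa(g,f)-1$, this strengthens~\eqref{eq:main}. For balanced Tribes against dual Tribes, a standard extremal pair for Talagrand's inequality, it gives the covariance up to a factor $1+o(1)$; see Proposition~\ref{prop:tribes}.

We next consider real-valued functions. Write $t_+:=\max\{t,0\}$ and $t_-:=(-t)_+$, and let $x\oplus e_j$ be $x$ with coordinate $j$ flipped. For a function $h\ge0$, define the \emph{relative drop}
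\[
\delta_jh(x):=\frac{(h(x)-h(x\oplus e_j))_+}{h(x)}\in[0,1],\qquad\text{with }0/0:=0 .
\]
For increasing $f,g$, put
\[
\lambda(f,g):=\max_{i\in[n]}\ \max_{x,y\in\{0,1\}^{[n]\setminus\{i\}}}\ \sum_{j:\,x_j\ne y_j}\delta_j(\partial_if)(x)\cdot\delta_j(\partial_ig)(y).
\]
Each summand is at most $1$, and it vanishes unless $\partial_{ij}f(x)$ and $\partial_{ij}g(y)$ have strictly opposite signs. So $\lambda(f,g)=0$ for two submodular or two supermodular functions.

\begin{theorem}\label{thm:real}
Let $f,g:\{0,1\}^n\to\mathbb R$ be increasing. Then, for every product measure,
\begin{equation}\label{eq:real}
\Cov(f,g)\ge\frac{W[f,g]}{1+\lambda(f,g)}.
\end{equation}
For each nonnegative integer value of $\lambda$, equality is attained by a pair with $W[f,g]>0$.
\end{theorem}

One can bound $\lambda(f,g)$ by examining $f$ and $g$ separately. For $a\ge0$, say that an increasing $f$ is \emph{submodular with defect $a$}, respectively \emph{supermodular with defect $a$}, if for all $i$ and all $x\in\{0,1\}^{[n]\setminus\{i\}}$,
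\[
\sum_{j:\,x_j=1}(\partial_{ij}f(x))_+\le a\,\partial_if(x),\qquad\text{respectively}\qquad\sum_{j:\,x_j=0}(\partial_{ij}f(x))_-\le a\,\partial_if(x).
\]

\begin{cor}\label{cor:defect}
Let $f,g:\{0,1\}^n\to\mathbb R$ be increasing. If they are submodular with defects $a$ and $b$, or supermodular with defects $a$ and $b$, then
\[
\Cov(f,g)\ge\frac{W[f,g]}{1+a+b}.
\]
\end{cor}

\begin{remark}
Each defect condition defines a convex cone, and defect $0$ is ordinary submodularity or supermodularity. The \emph{supermodular degree} of Feige and Izsak~\cite{FI} is the maximum over $i$ of the number of $j$ for which $\partial_{ij}f$ is somewhere positive. An increasing function of supermodular degree $a$ is submodular with defect $a$, because $(\partial_{ij}f(x))_+\le\partial_if(x)$ when $x_j=1$.

The case $a=b=0$ also yields the real-valued theorem of~\cite{CC}, which does not assume monotonicity. Indeed, $\Cov(f,g)-\sum_ip_iq_i\E[\partial_if]\E[\partial_ig]$ and all second differences are unchanged when a large multiple of $\sum_ix_i$ is added to $f$ and to $g$.
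\end{remark}

\subsection{Related Work}

In this subsection $\mu$ is uniform and $f,g$ are increasing and Boolean. Harris~\cite{Harris} and Kleitman~\cite{Kleitman} showed that $\Cov(f,g)\ge0$. Talagrand~\cite{Tal} and Keller, Mossel and Sen~\cite{KMS} proved, respectively,
\begin{equation}\label{eq:old}
\Cov(f,g)\ge\frac{c\,\I[f,g]}{\log(e/\I[f,g])},\qquad
\Cov(f,g)\ge c\sum_{i=1}^n\frac{\Inf_i[f]\Inf_i[g]}{\sqrt{\log(e/\Inf_i[f])\log(e/\Inf_i[g])}}.
\end{equation}
Eldan~\cite{Eldan} replaced the first logarithm by its square root when one function is antipodal. Chang, Li, Wang and Wang~\cite{CLWW} refined his bounds and showed that this exponent is optimal. Keller~\cite{Keller} proved~\eqref{eq:dream} on average over all pairs from a family.

Chang and Chen deduced from their theorem a special case of a spectral conjecture of Friedgut, Kahn, Kalai and Keller~\cite{FKKK}. Chang, Liu and Liu have since proved that conjecture~\cite{CLL1}, and then Chv\'atal's conjecture~\cite{CLL2}. The case $t=1$ of~\cite[Theorem 1.4]{CLL2} states, in terms of Fourier--Walsh coefficients, that
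\begin{equation}\label{eq:CLL}
\Cov(f,g)\ge2\sum_{|S\cap T|\text{ odd}}\hat f(S)^2\hat g(T)^2 .
\end{equation}
Since $\I[f,g]=16\sum_{S,T}|S\cap T|\hat f(S)^2\hat g(T)^2$, this gives a log-free bound when the last sum is dominated by small odd intersections.

The right-hand sides of~\eqref{eq:old} and~\eqref{eq:CLL} can be much smaller than that of Corollary~\ref{cor:width}, already for width $2$. Let $f$ and $g$ have the form $\bigwedge_{\{i,j\}\in M}(x_i\vee x_j)$ for two perfect matchings $M$ of $[n]$. Then $\E[f]\E[g]=(3/4)^n$ and $W[f,g]=\frac n9(3/4)^n$. The logarithms in~\eqref{eq:old} have order $n$, and the right-hand side of~\eqref{eq:CLL} is at most $2\E[f]\E[g]$. So these three bounds are $O(W[f,g]/n)$, whereas ours is $W[f,g]/3$.

The closest earlier work is~\cite{CC}. Its semigroup proof uses only that $\partial_{ij}f(x)\partial_{ij}g(y)\ge0$ for all $i,j,x,y$, so the uniform case of Theorem~\ref{thm:real} with $\lambda=0$ should be credited to that paper. We start from the same interpolation between independent and identical inputs, which also appears in~\cite{KMS,KKM}. The new step is to allow second-order terms of the wrong sign and to bound them by the first-order term itself. This produces a closed differential inequality.

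Witnesses in two independent samples occur in the dual BKR inequality of Kahn, Saks and Smyth~\cite{KSS} and in Tesio's quantitative BK inequalities~\cite{Tesio}. Radhakrishnan and Tassion~\cite{RT} use an interpolation for functions of two samples to quantify the FKG inequality and Reimer's lemma. Intersections of minterms with maxterms are classical: a nonconstant $f$ is read-once exactly when $\kappa(f,f)=1$~\cite{Gurvich,KLNSW}. Our proofs do not rely on any of the cited results.

\medskip\noindent\emph{Organization.} Section~\ref{sec:prelim} introduces correlated pairs and the facts we need about minterms and maxterms. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:sharp} treats the equality cases, hereditary classes and Tribes. Section~\ref{sec:concl} discusses the limits of the results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Correlated Pairs on the Hypercube}

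Let $V\subseteq[n]$ and $\rho\in[0,1]$. We write $\E_\rho$ for expectation over $(x,y)\in\{0,1\}^V\times\{0,1\}^V$, where the pairs $(x_j,y_j)$ are independent and
\begin{equation}\label{eq:coupling}
\mathbb P(1,1)=p_j^2+\rho p_jq_j,\qquad\mathbb P(0,0)=q_j^2+\rho p_jq_j,\qquad\mathbb P(1,0)=\mathbb P(0,1)=(1-\rho)p_jq_j.
\end{equation}
Both $x$ and $y$ have law $\mu$. They are independent for $\rho=0$ and equal for $\rho=1$.

Let $H$ be a function of $(x,y)$. Once a coordinate $j$ is specified, $H^{uv}$ denotes $H$ with $(x_j,y_j)$ replaced by $(u,v)$. Put
\[
\Delta_jH:=H^{11}+H^{00}-H^{10}-H^{01}.
\]
If $H(x,y)=h(x)h'(y)$, then $\Delta_jH=\partial_jh(x)\,\partial_jh'(y)$.

\begin{fact}\label{fact:interp}
For every $H$,
\begin{equation}\label{eq:derivative}
\frac d{d\rho}\E_\rho[H]=\sum_{j\in V}p_jq_j\,\E_\rho[\Delta_jH].
\end{equation}
Consequently, all $f,g:\{0,1\}^n\to\mathbb R$ satisfy
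\begin{equation}\label{eq:cov}
\Cov(f,g)=\sum_{i=1}^np_iq_i\int_0^1\E_\rho[\partial_if(x)\,\partial_ig(y)]\,d\rho .
\end{equation}
\end{fact}

\begin{proof}
The probabilities in~\eqref{eq:coupling} have derivative $p_jq_j$ at $(1,1)$ and $(0,0)$, and $-p_jq_j$ at the other two points. The product rule gives~\eqref{eq:derivative}. For~\eqref{eq:cov}, take $H(x,y)=f(x)g(y)$ and integrate over $[0,1]$.
\end{proof}

\subsection{Minterms and Maxterms}\label{sec:terms}

Let $f$ be increasing and Boolean. Then $f(x)=1$ exactly when some minterm is active at $x$, and $f(x)=0$ exactly when some maxterm is active at $x$.

\begin{fact}\label{fact:terms}
Let $f:\{0,1\}^n\to\{0,1\}$ be increasing and let $\emptyset\ne S\subseteq[n]$.
\begin{itemize}
\item[(1)] If $f(x)\ne f(x\oplus e_j)$, then $j$ lies in every minterm or maxterm of $f$ that is active at $x$.
\item[(2)] Some restriction $f^{S,z}$ equals $\AND_S$ if and only if $S$ is contained in a minterm of $f$.
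\item[(3)] Some restriction $f^{S,z}$ equals $\OR_S$ if and only if $S$ is contained in a maxterm of $f$.
\end{itemize}
\end{fact}

\begin{proof}
An active set that avoids $j$ is still active at $x\oplus e_j$, which proves (1).

Suppose that $S$ lies in a minterm $P$. Let $z$ be $1$ on $P\setminus S$ and $0$ outside $P$. Minimality of $P$ gives $f^{S,z}=\AND_S$. Conversely, suppose that $f^{S,z}=\AND_S$, and extend $z$ by ones on $S$. Some minterm is active at this point, and it contains $S$ by (1). This proves (2). Exchanging the roles of $0$ and $1$ proves (3).
\end{proof}

Taking $|S|=1$ shows that a relevant coordinate lies in some minterm and in some maxterm. Hence $\kappa(f,g),\kappa(g,f)\ge1$ when $f,g$ share a relevant coordinate.

Taking $|S|=2$ shows that a submodular $f$ has no minterm of size at least $2$, since $\AND_{\{i,j\}}$ is not submodular. So $f$ is constant or an OR. Likewise, a supermodular $f$ is constant or an AND.

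\section{Lower Bounds for Correlation}\label{sec:lower}

\subsection{A Differential Inequality and the Proof of Theorem~\ref{thm:real}}

At $\rho=0$, the $i$-th integrand in~\eqref{eq:cov} equals $\Inf_i[f]\Inf_i[g]$. We must therefore limit how fast it decreases. The following lemma does so by charging the negative part of $\Delta_jH$ to pairs with $x_j\ne y_j$.

\begin{lemma}\label{lem:charge}
Let $H$ and $L_j$, $j\in V$, be real functions on $\{0,1\}^V\times\{0,1\}^V$. Suppose that, for every $j$, the function $L_j$ vanishes when $x_j=y_j$ and
\begin{equation}\label{eq:charge}
\Delta_jH\ge-L_j^{10}-L_j^{01}
\end{equation}
pointwise, where the superscripts refer to coordinate $j$. Then, for $0\le\rho<1$,
\[
(1-\rho)\frac d{d\rho}\E_\rho[H]\ge-\E_\rho\Big[\sum_{j\in V}L_j\Big].
\]
\end{lemma}

\begin{proof}
Conditioning on $(x_j,y_j)$ gives $\E_\rho[L_j]=(1-\rho)p_jq_j\,\E_\rho[L_j^{10}+L_j^{01}]$. Now multiply~\eqref{eq:derivative} by $1-\rho$ and apply~\eqref{eq:charge}.
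\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Write $\lambda=\lambda(f,g)$. Fix $i$, and let $V=[n]\setminus\{i\}$, $h=\partial_if$ and $h'=\partial_ig$. Define
\[
H(x,y):=h(x)h'(y),\qquad L_j(x,y):=H(x,y)\,\delta_jh(x)\,\delta_jh'(y)\,\mathbf 1_{\{x_j\ne y_j\}}.
\]
Since $h\ge0$, the identity $h(x)\delta_jh(x)=(h(x)-h(x\oplus e_j))_+$ holds also where $h(x)=0$. The same is true for $h'$. Hence
\[
L_j^{10}+L_j^{01}=(\partial_jh(x))_+(\partial_jh'(y))_-+(\partial_jh(x))_-(\partial_jh'(y))_+=(\Delta_jH)_- ,
\]
so~\eqref{eq:charge} holds. By the definition of $\lambda$, we have $\sum_jL_j\le\lambda H$.

Lemma~\ref{lem:charge} now shows that $\varphi(\rho):=\E_\rho[H]$ satisfies $(1-\rho)\varphi'(\rho)\ge-\lambda\varphi(\rho)$. Thus $(1-\rho)^{-\lambda}\varphi(\rho)$ is nondecreasing on $[0,1)$, and
\[
\E_\rho[\partial_if(x)\,\partial_ig(y)]\ge(1-\rho)^\lambda\,\Inf_i[f]\Inf_i[g].
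\]
Substituting this into~\eqref{eq:cov} proves~\eqref{eq:real}. The assertion about equality follows from Lemma~\ref{lem:andor} below.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:defect}]
If $x_j=1$, then $\partial_if(x)\,\delta_j(\partial_if)(x)=(\partial_{ij}f(x))_+$. In the submodular case the hypotheses therefore give
\[
\sum_{j:\,x_j=1}\delta_j(\partial_if)(x)\le a,\qquad\sum_{j:\,y_j=1}\delta_j(\partial_ig)(y)\le b .
\]
Whenever $x_j\ne y_j$, one of $x_j,y_j$ equals $1$. All relative drops lie in $[0,1]$, so $\lambda(f,g)\le a+b$. In the supermodular case, argue in the same way with the coordinates equal to $0$. Theorem~\ref{thm:real} completes the proof.
\end{proof}

\subsection{Weighted Overlaps and the Proofs of Theorems~\ref{thm:average} and~\ref{thm:main}}

The preceding proof used the worst possible rate of decay for every pair $(x,y)$. To let each pair decay at its own rate, we weight it exponentially in its overlap and let the weight vary with $\rho$.

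\begin{prop}\label{prop:local}
Let $f,g:\{0,1\}^n\to\{0,1\}$ be increasing. For all $i\in[n]$ and $r\in[0,1)$,
\begin{equation}\label{eq:local}
\E_r[\partial_if(x)\,\partial_ig(y)]\ge\sum_{x,y:\ \partial_if(x)=\partial_ig(y)=1}\mu(x)\mu(y)\,(1-r)^{D(i,x,y)-1}.
\end{equation}
\end{prop}

\begin{proof}
Let $V=[n]\setminus\{i\}$. For $x,y\in\{0,1\}^V$ put
\[
a(x,y):=d_{f,g}\big(x^{(i\to1)},y^{(i\to0)}\big),\qquad b(x,y):=d_{g,f}\big(y^{(i\to1)},x^{(i\to0)}\big),\qquad N:=a+b-2 .
\]
The value $N(x,y)$ is finite exactly when $f(x^{(i\to1)})=g(y^{(i\to1)})=1$ and $f(x^{(i\to0)})=g(y^{(i\to0)})=0$. This says that $(i,x,y)$ is pivotal, and then $N(x,y)=D(i,x,y)-1$.

For each such $(x,y)$, fix a minterm $P$ of $f$ and a maxterm $C$ of $g$ that attain $a(x,y)$. Also fix a minterm $P'$ of $g$ and a maxterm $C'$ of $f$ that attain $b(x,y)$. All four sets contain $i$ by Fact~\ref{fact:terms}(1), so $N\ge0$. Let
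\[
J(x,y):=\big((P\cap C)\cup(P'\cap C')\big)\setminus\{i\}.
\]
For $j\ne i$, we have $(x_j,y_j)=(1,0)$ if $j\in P\cap C$, and $(x_j,y_j)=(0,1)$ if $j\in P'\cap C'$. Hence $|J(x,y)|=N(x,y)$, and $x_j\ne y_j$ for all $j\in J(x,y)$. If $N(x,y)=\infty$, let $J(x,y):=\emptyset$.

Fix $s\in(0,1]$, and adopt the convention $s^\infty:=0$, also for $s=1$. Define
\[
A:=s^a,\qquad B:=s^b,\qquad H:=s^{-2}AB=s^N,\qquad L_j:=H\cdot\mathbf 1_{\{j\in J\}}.
\]
Raising an input keeps its active minterms active, and lowering it keeps its active maxterms active. Therefore $A$ is increasing in $x$ and decreasing in $y$, while $B$ is decreasing in $x$ and increasing in $y$.

\begin{claim}
The functions $H$ and $L_j$ satisfy~\eqref{eq:charge} for every $j\in V$.
\end{claim}

\begin{proof}
Fix all coordinates of $x$ and $y$ other than the $j$-th. We first show that
\begin{equation}\label{eq:ten}
s^2(H-L_j)^{10}\le\max\{A^{00},A^{11}\}\cdot\min\{B^{00},B^{11}\}.
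\end{equation}
We may assume that the left-hand side is nonzero. It then equals $A^{10}B^{10}$, and the sets $P,C$ chosen at the pair with $(x_j,y_j)=(1,0)$ satisfy $j\notin P\cap C$.

If $j\notin P$, then $P$ and $C$ remain active when $x_j$ is lowered to $0$, so $A^{10}\le A^{00}$. If $j\notin C$, they remain active when $y_j$ is raised to $1$, so $A^{10}\le A^{11}$. The monotonicity of $B$ gives $B^{10}\le\min\{B^{00},B^{11}\}$. This proves~\eqref{eq:ten}.

The same argument, with $P',C'$ in place of $P,C$ and with $x,y$ exchanged, gives
\begin{equation}\label{eq:one}
s^2(H-L_j)^{01}\le\min\{A^{00},A^{11}\}\cdot\max\{B^{00},B^{11}\}.
\end{equation}
By the rearrangement inequality, the right-hand sides of~\eqref{eq:ten} and~\eqref{eq:one} add up to at most $A^{00}B^{00}+A^{11}B^{11}=s^2(H^{00}+H^{11})$. This is~\eqref{eq:charge}.
\end{proof}

Consider $G(\rho,s):=\E_\rho[s^N]$, which is a polynomial in $\rho$ and $s$. We have $\sum_jL_j=Ns^N$ where $N$ is finite, and $\sum_jL_j=0$ elsewhere. Lemma~\ref{lem:charge} thus yields
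\begin{equation}\label{eq:transport}
(1-\rho)\frac{\partial G}{\partial\rho}+s\frac{\partial G}{\partial s}\ge0\qquad\text{on }[0,1)\times(0,1].
\end{equation}
For $0\le\rho\le r$, let $s(\rho):=(1-r)/(1-\rho)\in(0,1]$. Since $s'(\rho)=s(\rho)/(1-\rho)$, inequality~\eqref{eq:transport} says that $G(\rho,s(\rho))$ is nondecreasing. Hence $G(r,1)\ge G(0,1-r)$, which is~\eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Insert~\eqref{eq:local} into~\eqref{eq:cov} and use $\int_0^1(1-r)^{D-1}\,dr=1/D$. This gives
\[
\Cov(f,g)\ge\sum_{(i,x,y)\text{ pivotal}}\frac{p_iq_i\,\mu(x)\mu(y)}{D(i,x,y)}=W[f,g]\cdot\E_\pi\Big[\frac1D\Big].
\]
The second inequality in~\eqref{eq:average} is Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:width}]
Every pivotal triple satisfies $D\le\kappa(f,g)+\kappa(g,f)-1$, so~\eqref{eq:main} follows from~\eqref{eq:average}. The equality case is Lemma~\ref{lem:andor} below.

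In the corollary we may assume that $f,g$ have a common relevant coordinate, since otherwise both sides vanish. For DNFs, $\kappa(f,g)\le k$ and $\kappa(g,f)\le\ell$. For CNFs, $\kappa(f,g)\le\ell$ and $\kappa(g,f)\le k$. Now apply~\eqref{eq:main}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:average} also constrains weakly correlated pairs. If $\Cov(f,g)\le W[f,g]/K$, then $\E_\pi[1/D]\le1/K$, and Markov's inequality gives $\pi(D\le\varepsilon K)\le\varepsilon$ for every $\varepsilon>0$. So if Talagrand's inequality is tight up to a constant for $(f,g)$, then $\pi$-most pivotal triples have overlap $\Omega(\log(e/\I[f,g]))$.
\end{remark}

\section{Sharpness of the Lower Bounds}\label{sec:sharp}

\subsection{AND against OR and the Proof of Theorem~\ref{thm:hereditary}}

\begin{lemma}\label{lem:andor}
Let $f=\AND_{[n]}$ and $g=\OR_{[n]}$. Then $\kappa(f,g)=n$, $\kappa(g,f)=1$ and $\lambda(f,g)=n-1$. For every product measure, $\Cov(f,g)=W[f,g]/n>0$.
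\end{lemma}

\begin{proof}
The only minterm of $f$ and the only maxterm of $g$ is $[n]$. The minterms of $g$ and the maxterms of $f$ are the singletons. This gives the values of $\kappa$. The sums defining $\lambda$ have at most $n-1$ terms, each at most $1$, and the value $n-1$ is attained at $x\equiv1$, $y\equiv0$.

Since $f\le g$, we have $\Cov(f,g)=\E[f](1-\E[g])=\prod_jp_jq_j$. Also $\Inf_i[f]=\prod_{j\ne i}p_j$ and $\Inf_i[g]=\prod_{j\ne i}q_j$, so $W[f,g]=n\prod_jp_jq_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hereditary}]
The lower bound in~\eqref{eq:hereditary} follows from Theorem~\ref{thm:main}.

Let $(f,g)\in\mathcal C$ have $\kappa(f,g)\ge1$, and let $S=P\cap C$ attain the maximum defining $\kappa(f,g)$. By Fact~\ref{fact:terms}, there are $z,z'$ with $f^{S,z}=\AND_S$ and $g^{S,z'}=\OR_S$. Hence $(\AND_S,\OR_S)\in\mathcal C$. Applying the same argument to $\kappa(g,f)$, we obtain
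\[
k=\sup\{|S|:(\AND_S,\OR_S)\in\mathcal C\},\qquad\ell=\sup\{|S|:(\OR_S,\AND_S)\in\mathcal C\}.
\]
By Lemma~\ref{lem:andor}, each of these pairs forces $c(\mathcal C)\le1/(4|S|)$. This proves the upper bound. The last two assertions follow from~\eqref{eq:hereditary} and these formulas for $k$ and $\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Sufficiency is Corollary~\ref{cor:width}. Conversely, suppose that both the minterm sizes and the maxterm sizes are unbounded on $\mathcal F$. By Fact~\ref{fact:terms} and the closure assumptions, $\mathcal F$ contains $\AND_{[n]}$ and $\OR_{[n]}$ for every $n$. Lemma~\ref{lem:andor} then rules out every $c>0$.
\end{proof}

\subsection{Tribes against Dual Tribes}

\begin{prop}\label{prop:tribes}
Let $\mu$ be uniform. Partition $[n]$ into $m$ blocks $T_1,\dots,T_m$ of size $w$, and let
\[
f=\bigvee_{t=1}^m\AND_{T_t},\qquad g=\bigwedge_{t=1}^m\OR_{T_t},\qquad\beta=(2^w-1)^{-2}.
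\]
Then $\kappa(f,g)=w$, $\kappa(g,f)=m$, and
\begin{equation}\label{eq:tribes}
\frac{W[f,g]}{\Cov(f,g)}=\frac{wm\beta}{1-(1-\beta)^m},\qquad\E_\pi[D]=w\big(1+(m-1)\beta\big).
\end{equation}
Consequently,
\[
\frac{W[f,g]}{\E_\pi[D]}\le\Cov(f,g)\le\min\{2,1+m\beta\}\cdot\frac{W[f,g]}{\E_\pi[D]}.
\]
\end{prop}

\begin{proof}
The minterms of $f$ and the maxterms of $g$ are the blocks. The minterms of $g$ and the maxterms of $f$ are the sets with exactly one element in each block. This gives the values of $\kappa$.

Put $\alpha=2^{-w}$, so that $1-2\alpha=(1-\alpha)^2(1-\beta)$. Then
\[
\Cov(f,g)=\mathbb P(f=0)\,\mathbb P(g=1)-\mathbb P(f=0,g=1)=(1-\alpha)^{2m}\big(1-(1-\beta)^m\big).
\]
Every influence of $f$ or $g$ equals $2\alpha(1-\alpha)^{m-1}$, so $W[f,g]=wm\beta(1-\alpha)^{2m}$. This proves the first identity in~\eqref{eq:tribes}.

Now sample $(i,x,y)$ from $\pi$. The first minimum in the definition of $D$ equals $w$, because the only available minterm and maxterm are both the block of $i$. For the second minimum, we choose in every block a one of $y^{(i\to1)}$ and a zero of $x^{(i\to0)}$. The two choices coincide in the block of $i$.

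On any other block, $x$ and $y$ are independent, with $x$ uniform subject to not being all ones and $y$ uniform subject to not being all zeros. The two choices are forced to coincide exactly when $x$ has a single zero and $y$ has a single one, in the same position. This has probability $w\beta$. Hence $\E_\pi[D]=w+(m-1)w\beta$.

The final lower bound is~\eqref{eq:average}. The upper bound follows from~\eqref{eq:tribes} and $1-(1-\beta)^m\le\min\{1,m\beta\}$.
\end{proof}

Balanced Tribes have $m\sim2^w\ln2$, so $m\beta\to0$ as $w\to\infty$. In that regime Theorem~\ref{thm:average} is asymptotically an equality.

\section{Concluding Remarks}\label{sec:concl}

In the definition of a hereditary class, the assignments $z$ and $z'$ may differ. The next example shows that Theorem~\ref{thm:hereditary} would be false if closure were required only for $z=z'$.

\begin{prop}
Let $\mu$ be uniform. For every $m\ge1$ there are increasing $f,g:\{0,1\}^{3m}\to\{0,1\}$ such that $0<\Cov(f,g)\le\frac7{4m}\I[f,g]$, but $\{f^{S,z},g^{S,z}\}\ne\{\AND_S,\OR_S\}$ for all $z$ and all $S$ with $|S|\ge2$.
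\end{prop}

\begin{proof}
Join two vertices $u,v$ by $m$ internally disjoint paths of length $3$, and view $x$ as a spanning subgraph. Let $f$ indicate that this subgraph is connected, and let $g$ indicate that it joins $u$ to $v$. Then $f\le g$, so $\Cov(f,g)=\E[f](1-\E[g])>0$.

Every influence of $g$ equals $\frac14(7/8)^{m-1}=\frac27(1-\E[g])$. A connected spanning subgraph contains at least two edges of each path, so
\[
\sum_i\Inf_i[f]=4\,\E\Big[f(x)\sum_i\big(x_i-\tfrac12\big)\Big]\ge2m\,\E[f].
\]
Therefore $\I[f,g]\ge\frac{4m}7\Cov(f,g)$.

Suppose that $|S|\ge2$ and one of $f^{S,z},g^{S,z}$ equals $\OR_S$. Then all edges of $S$ join the same two components of the subgraph given by $z$. For $f$ these are its only two components, and for $g$ they are the components of $u$ and $v$. Adding any nonempty subset of $S$ thus produces the same partition into components. Both restrictions are then constant away from the origin, so neither is $\AND_S$.
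\end{proof}

The class of all simultaneous restrictions of these pairs contains no AND--OR pair of dimension at least $2$, and yet it violates~\eqref{eq:dream} for every $c>0$.

Several questions remain open. For the uniform measure, let $\gamma(k,\ell)$ be the infimum of $\Cov(f,g)/W[f,g]$ over increasing Boolean pairs with $1\le\kappa(f,g)\le k$ and $1\le\kappa(g,f)\le\ell$. We have shown that $\gamma(k,1)=1/k$. For $k\ge\ell\ge2$, Theorem~\ref{thm:main} and~\eqref{eq:tribes} give
\[
\frac1{k+\ell-1}\le\gamma(k,\ell)<\frac1k ,
\]
for example $\frac13\le\gamma(2,2)\le\frac{17}{36}$. So the denominator in~\eqref{eq:main} cannot be replaced by the larger of the two parameters, but we do not know the exact value of $\gamma(k,\ell)$.

We also have no analogue of Theorem~\ref{thm:hereditary} for real-valued classes. Finally, Theorem~\ref{thm:average} does not supersede~\eqref{eq:old}: when $f=g$ is majority, the overlap is typically of order $n$, although $\Cov(f,g)$ and $W[f,g]$ are comparable. It would be interesting to find a natural inequality that contains both.

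\end{document}
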